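# A Multilevel Newton Method with Gaussian Coarse Spaces Escapes Saddle Points in Polynomial Time without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that provably escape saddle points in polynomial time typically use noise that persists at the saddle, or step along a direction of negative curvature. We show that a randomized multilevel Newton method needs neither. The method restricts the problem to a Gaussian subspace of any dimension $N\ge1$, replaces each eigenvalue $s$ of the reduced Hessian by $\sqrt{s^2+\nu^2}$, and takes an Armijo step.

Suppose that the objective has initial gap $\Delta$, a bounded and $\rho$-Lipschitz Hessian, and a non-zero gradient at the starting point. If the floor $\nu$ exceeds an explicit threshold, then with high probability the method reaches an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point in $\tilde O(1+\nu\Delta/\epsilon^2)$ iterations. The threshold depends on the tail of the Hessian spectrum, and only logarithmically on its leading eigenvalues. For functions of low effective dimension, and $N$ larger than that dimension by a polylogarithmic factor, we recover the $\epsilon^{-3/2}$ bound of the cubic Newton method up to logarithms. The same proof covers the unperturbed random gradient method with exact directional derivatives.

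This establishes a corrected form of a conjecture of Tsipinakis, Tigas and Parpas. The guarantee is false for their hard eigenvalue floor, and also for coordinate sampling.

## 1 Introduction

Tsipinakis, Tigas and Parpas (2026) proposed SigmaSVD, a multilevel Newton method for non-convex problems. It restricts the Hessian to a random subspace, takes absolute values of the eigenvalues, and raises the small ones to a floor. In their experiments it left saddle points about as readily as the cubic Newton method. They conjectured that it escapes faster than first-order methods, and left the analysis for general non-convex functions open. Two questions follow. Does such a method escape saddle points in polynomial time at all? If it does, what is gained from the second-order information?

The first question is not routine. The step is linear in the gradient, so all of its randomness vanishes at a critical point. The reduced Hessian may also give no sign of the saddle. For $\mathrm{diag}(-1,1,\dots,1)$, it is positive definite on almost every small random subspace, with overwhelming probability. Gradient descent also has a step that vanishes at critical points. It avoids strict saddles from almost every start (Lee et al., 2016), but it can need exponential time to do so (Du et al., 2017).

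The polynomial bounds that we know for general smooth functions use one of two devices.

The first is noise that persists at the saddle. Perturbed gradient descent needs $\tilde O(L\Delta/\epsilon^2)$ iterations when the Hessian is bounded by $L$ (Jin et al., 2017), and acceleration improves the exponent to $7/4$ (Jin et al., 2018). The guarantees for saddle-free Newton methods in Paternain et al. (2019) and R-SFN (2026) also use perturbations. Daneshmand et al. (2018) and Fang et al. (2019) assume that the stochastic gradient supplies such noise. For two-point random-direction methods, Ren et al. (2023) add isotropic noise at every step and obtain $\tilde O(n\epsilon^{-5/2})$ evaluations in the worst case.

The second is a step along negative curvature, as in the cubic Newton method (Nesterov and Polyak, 2006). Its subspace versions (Cartis et al., 2025; Zhao et al., 2025) exploit the negative curvature that is visible in the reduced Hessian.

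Without either device, Fuji et al. (2025) bound the time that a subspace Newton method takes to reach a small gradient. Chen et al. (2023) prove asymptotic saddle avoidance for randomized coordinate descent.

We show that a Gaussian choice of coarse space is enough by itself (Theorem 3.1). The resulting bound is that of perturbed gradient descent, with $L$ replaced by the floor $\nu$. Curvature $-\Gamma$ is escaped in $\tilde O(1+\nu/\Gamma)$ iterations rather than $\tilde O(L/\Gamma)$. The floor only has to cover the part of the spectrum that the coarse model cannot resolve and the local variation of the Hessian, so it can be far smaller than $L$. This answers the second question.

Our proof borrows the coupling of two trajectories and the "improve or localize" principle from Jin et al. (2017, 2018, 2021). It adds three ingredients:

- Taking the absolute value of an indefinite Hessian nearly commutes with restricting it.
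- The coarse direction has a smooth distribution in the whole space, even when $N=1$.
- An energy estimate controls the coupling under a random preconditioner, with no polynomial loss in the condition number.

## 2 Background and Method

We minimize $f:\mathbb R^n\to\mathbb R$ from a point $x_0$, and write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. For $M\succeq0$ we put $\|v\|_M=(v^TMv)^{1/2}$. Scalar functions act on symmetric matrices through their eigenvalues.

### 2.1 The Coarse-grained Model and Main Assumptions

**Assumption 1.** The function $f$ is twice continuously differentiable, $f(x_0)-\inf f\le\Delta$, and $\|\nabla^2f(x)\|\le L$ for all $x$. There are $\rho>0$ and a matrix $0\preceq B\preceq I$ such that
$$\nabla^2f(x)-\nabla^2f(x')\preceq\rho\,\|x-x'\|_B\,B\qquad\text{for all }x,x'.$$

With $B=I$ this is the usual Lipschitz condition on the Hessian. A matrix $B$ of small trace expresses that $f$ is nearly quadratic in most directions. The method does not use $B$.

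**Definition 1.** Let $1\le N\le n$. A *Gaussian prolongation operator* is a matrix $P\in\mathbb R^{n\times N}$ with independent $\mathcal N(0,1/N)$ entries. The restriction operator is $P^T$.

The Galerkin coarse model at $x_k$ has gradient $P^Tg_k$ and Hessian $P^TH_kP$. We make the latter positive definite with one of two rules.

**Definition 2.** Let $\nu>0$. The *Newton rule* is $\varphi(s)=\sqrt{s^2+\nu^2}$. The *gradient rule* is $\varphi(s)=\nu$, and is allowed only if $\nu\ge L$. For either rule, the *effective dimension* is
$$n_\nu=\sup_{f(x)\le f(x_0)}\operatorname{tr}\Big(|\nabla^2f(x)|\,\varphi(\nabla^2f(x))^{-1}\Big).$$

The Newton rule is a smooth version of the absolute value of Dauphin et al. (2014), of the kind used in regularized saddle-free Newton methods (R-SFN, 2026).

> **Algorithm 1.** For $k=0,1,\dots$
>
> 1. Draw an independent Gaussian prolongation operator $P_k$.
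> 2. Set $Q_k=\varphi(P_k^TH_kP_k)$, $y_k=-Q_k^{-1}P_k^Tg_k$ and $\lambda_k=\|y_k\|_{Q_k}$.
> 3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+tP_ky_k)\le f(x_k)-t\lambda_k^2/4$.
> 4. Set $x_{k+1}=x_k+t_kP_ky_k$.

The method is monotone, and every critical point is a fixed point. It accesses derivatives only through the coarse model.

## 3 Escaping Saddle Points without Added Noise

### 3.1 The Role of the Floor and of the Sampling

SigmaSVD uses the hard floor $\max\{|s|,\nu\}$, and its default coarse space is spanned by randomly sampled coordinates. Our guarantee requires changing both.

**Proposition 3.1.** *Let $n\ge2$. Let $h$ be a smooth function with $h(s)=s^2/2$ for $|s|\ge1$ and $h(s)=-s^2/2$ near $0$.*

*(i) Let $f(x)=h(x^{(1)})$ and $|x_0^{(1)}|\ge1$. Use the hard floor with a Gaussian prolongation operator. With probability at least $1-(e\nu)^{N/2}$, the first step lands on a critical point whose Hessian has eigenvalue $-1$.*

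*(ii) Let $f(x)=h(x^{(1)})+(x^{(2)})^2/2$, with $x_0^{(1)}=0$ and $x_0^{(2)}\neq0$. Use coordinate sampling with either floor. Then the Hessian has eigenvalue $-1$ at every iterate.*

### 3.2 Two Properties of the Coarse Direction

For a symmetric matrix $H$ with $\|H\|\le L$ and a matrix $P\in\mathbb R^{n\times N}$, define
$$\Phi=\varphi(H),\quad \Psi=\Phi-\nu I,\quad D=(|H|\Phi^{-1})^{1/2},\quad E=PP^T-I,\quad W=\nu I+P^T\Psi P.\tag{1}$$
Under both rules, $0\preceq\Psi\preceq|H|$ and $0\preceq D\preceq I$.

Positive and negative curvature can cancel in $P^THP$. The first lemma shows that modifying the Hessian after the restriction is nevertheless almost the same as modifying it before.

**Lemma 3.1.** *If $\|DED\|\le\eta\le1/10$, then*
$$(1-3\eta)W\preceq\varphi(P^THP)\preceq(1+3\eta)W,\qquad P^T|H|P\preceq(1+\eta)W,\qquad \|\Psi PW^{-1}\|\le2.$$

The hypothesis is the usual embedding condition for sketching at the effective dimension (see Lacotte et al., 2021). The second lemma takes the place of the added noise.

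**Lemma 3.2.** *There is an absolute constant $c_0$ with the following property. Let $P$ be a Gaussian prolongation operator, $g\ne0$, and $d=-P\varphi(P^THP)^{-1}P^Tg$. For all $v\in\mathbb R^n$ and $\Omega\ge2+n+L/\nu$, the total variation distance between $d$ and $d+v$ is at most*
$$\frac3\Omega+\Omega^{c_0}\,\frac{\nu\|v\|}{\|g\|}.$$

Both lemmas are proved in Appendix B.

### 3.3 Convergence Analysis for General Non-convex Functions

Fix $\epsilon>0$ and put $\gamma=\sqrt{\rho\epsilon}$. We call $x$ an *$\epsilon$-second-order stationary point* if
$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq-\gamma I.$$
Both conditions concern the full problem. For a failure probability $\delta\in(0,1)$ and a horizon $K\ge1$, put
$$\Lambda_0=2+n+\frac1\delta+\frac L\gamma+\frac{\rho^2\Delta}{\gamma^3}+\frac{\epsilon}{\|g_0\|},\qquad\Lambda=\Lambda_0+K+\frac\nu\gamma .$$

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds. Let Assumption 1 hold and let $g_0\ne0$. Suppose that, for some $\iota\ge C_0\log\Lambda$,*
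$$n_\nu\le\frac N{\iota^9}\qquad\text{and}\qquad\nu\ge\iota^2\Big(1+\frac{\operatorname{tr}B}N\Big)\gamma.\tag{2}$$
*Then, under either rule and with probability at least $1-\delta$, Algorithm 1 has both of these properties.*

*(i) Whenever $k\le K$ and $\lambda_{\min}(H_k)=-\Gamma<-\gamma$, the objective falls below $f(x_k)$ by at least $\frac12\iota^{-13}\gamma^3/\rho^2$ within the next $2\iota(1+\nu/\Gamma)$ iterations.*

*(ii) All but at most $\iota^{15}(1+\nu\Delta/\epsilon^2)$ of the points $x_0,\dots,x_K$ are $\epsilon$-second-order stationary.*

The proof is in Appendices C and D. We have not optimized the powers of $\iota$.

The starting point need not be random. Its gradient must be non-zero, since otherwise the method does not move, and the size of that gradient enters only through $\iota$. Part (i) also gives a certificate: if the objective stagnates for long enough, the full Hessian is nearly positive semi-definite.

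### 3.4 Choosing the Floor

Condition (2) can be met for every $N$. In the corollaries, $\iota=C_1\log\Lambda_0$ for a large absolute constant $C_1$, and $\tilde O$ hides powers of $\iota$.

**Corollary 3.1.** *Let Assumption 1 hold and let $g_0\ne0$. Put $p=\lfloor N/(2\iota^9)\rfloor$. Suppose that on $\{f\le f(x_0)\}$ the singular values of the Hessian, apart from the $p$ largest, sum to at most $\tau$. Use the Newton rule with*
$$\nu=\iota^2\Big(1+\frac{\operatorname{tr}B}N\Big)\gamma+\frac{2\iota^9\tau}N.$$
*Then, with probability at least $1-\delta$, at least half of $x_0,\dots,x_K$ are $\epsilon$-second-order stationary, where*
$$K=\tilde O\left(1+\Big(1+\frac{\operatorname{tr}B}N\Big)\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}+\frac\tau N\,\frac\Delta{\epsilon^2}\right).$$

**Remark 3.1.** Three cases are of interest. We omit the additive constant.

- With no structure, take $B=I$ and $\tau=nL$. For $\epsilon\le L^2/\rho$ the bound is $\tilde O\big(\frac nN L\Delta\epsilon^{-2}\big)$.
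- If the Hessians have rank at most $p$, with ranges that may vary, the bound is $\tilde O\big(\frac nN\sqrt\rho\,\Delta\epsilon^{-3/2}\big)$.
- If $\operatorname{tr}B\le N$ and $\tau\le N\gamma$, the bound is $\tilde O(\sqrt\rho\,\Delta\epsilon^{-3/2})$, as for the full cubic Newton method. This includes every $f$ that depends on at most $p$ unknown linear forms.

The second corollary concerns the random gradient method of Nesterov and Spokoiny (2017), with no line search.

**Corollary 3.2.** *Let Assumption 1 hold, with $g_0\ne0$ and $\epsilon\le L^2/\rho$. Let $\zeta_k$ be independent standard Gaussian vectors, and let*
$$x_{k+1}=x_k-\frac{\langle\nabla f(x_k),\zeta_k\rangle}{\iota^9nL}\,\zeta_k.$$
*For some $K=\tilde O(1+nL\Delta/\epsilon^2)$, with probability at least $1-2\delta$, at least half of $x_0,\dots,x_K$ are $\epsilon$-second-order stationary.*

Up to logarithms, this is the classical bound for the same method to reach a small gradient.

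## 4 Conclusion

With a Gaussian coarse space and a smooth floor satisfying (2), the multilevel Newton method reaches approximate second-order stationary points in polynomial time from every non-critical start. The random subspace does the work of the perturbation, and the reduced Hessian lets the floor take the place of the largest curvature.

Our bounds count iterations, and a Newton iteration costs more than a gradient step. The analysis uses the whole spectrum of the reduced Hessian and exact derivatives. It does not cover a further low-rank truncation, sparse prolongation operators or mini-batches.

## A Background

The letter $C$ denotes absolute constants that do not depend on $C_0$. We choose $C_0$ last. Hence $\iota$ exceeds any given absolute constant, and $2^{\iota/8}$ exceeds any given fixed power of $\Lambda$.

**Normalization.** Replacing $f$ by $\rho^2\gamma^{-3}f(\gamma x/\rho)$ and $\nu$ by $\nu/\gamma$ only rescales the iterates, and leaves $\Lambda$ unchanged. In proving Theorem 3.1 we therefore take $\rho=\gamma=\epsilon=1$. Then $\iota^2\le\nu\le\Lambda$. We set
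$$\eta=\iota^{-3},\qquad\theta=\iota^{-13},\qquad\Omega=\lceil\Lambda^5\rceil.$$
Assumption 1 gives
$$\|(\nabla^2f(x)-\nabla^2f(x'))w\|\le\|x-x'\|_B\|w\|_B.\tag{3}$$

**Square roots.** The matrix square root is monotone on positive semi-definite matrices. In particular, for symmetric $A,A'$ and $0\le\kappa\le1$,
$$\|A'-A\|\le\kappa\nu\quad\Longrightarrow\quad(1-\kappa)\varphi(A)\preceq\varphi(A')\preceq(1+\kappa)\varphi(A).\tag{4}$$
This is trivial for the gradient rule. For the Newton rule, $\|\varphi(A)y\|^2=\|Ay\|^2+\nu^2\|y\|^2$. Thus $\|\varphi(A')y\|$ and $\|\varphi(A)y\|$ differ by at most $\kappa\nu\|y\|\le\kappa\|\varphi(A)y\|$, and (4) follows on taking square roots.

**Gaussian estimates.** For fixed non-zero vectors $v,v'$, the moment generating function of the chi-square distribution gives
$$\Pr(\|P^Tv\|\le s\|v\|)\le(es^2)^{N/2},\tag{5}$$
$$\mathbb E\exp(v'^TEv)\le\exp\big(2\|v\|^2\|v'\|^2/N\big)\quad\text{if }\|v\|\|v'\|\le N/4.\tag{6}$$
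For (6), diagonalize the symmetric part of $vv'^T$ and use $\mathbb Ee^{t(\zeta^2-1)}\le e^{2t^2}$ for a standard Gaussian $\zeta$ and $|t|\le1/4$.

We also use a theorem of Koltchinskii and Lounici (2017). Let $\hat\Sigma$ be the sample covariance of $N$ independent $\mathcal N(0,\Sigma)$ vectors, and let $u=\max\{\iota,\operatorname{tr}\Sigma/\|\Sigma\|\}/N$. Then $\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|(\sqrt u+u)$ with probability at least $1-e^{-\iota}$.

**Lemma A.1.** *Fix $\bar x$ with $f(\bar x)\le f(x_0)$, and use (1) with $H=\nabla^2f(\bar x)$. Fix a list of at most six vectors. With probability at least $1-Ce^{-\iota}$,*
$$\|DED\|\le\eta,\qquad P^TBP\preceq\nu I,\qquad\|P\|\le\Lambda,$$
*and every listed vector $v$ satisfies $\|P^Tv\|\le C\sqrt\iota\,\|v\|$ and $\|DEv\|\le\eta\|v\|$.*

We call such a $P$ *regular* for $\bar x$ and the list.

*Proof.* For $0\preceq J\preceq I$, the cited theorem with $\Sigma=J^2$ gives $\|JEJ\|\le C(\sqrt q+q)$, where $q=\iota\operatorname{tr}(J^2)/N$. By (2), the choices $J=D$, $J=B^{1/2}$ and $J=I$ give the three displayed bounds.

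For a unit vector $v$, the choice $J=vv^T$ gives $|\|P^Tv\|^2-1|\le C\iota/\sqrt N$. Conditionally on $P^Tv$, the vector $Ev$ is distributed as
$$(\|P^Tv\|^2-1)v+N^{-1/2}\|P^Tv\|(I-vv^T)\zeta,\qquad\zeta\sim\mathcal N(0,I).$$
By Gaussian concentration, $\|D(I-vv^T)\zeta\|\le C\sqrt\iota\,\|D\|_F$ with probability at least $1-e^{-\iota}$. Hence $\|DEv\|\le C\iota\sqrt{n_\nu/N}\le\eta$. ∎

## B Proofs of the Results of Section 3.2 and One-step Estimates

*Proof of Lemma 3.1.* We have $\|DP\|^2\le1+\eta$ and $|H|=D^2\Phi\preceq\Psi+\nu D^2$. These give the second claim. Under the gradient rule $\Psi=0$, and the other claims are trivial.

Under the Newton rule, put $Q=\varphi(P^THP)$ and $S=\nu^2I+P^TH^2P$. Since $2\nu\Psi+\Psi^2=H^2$,
$$Q^2=S+P^THEHP,\qquad W^2=S+P^T\Psi E\Psi P.$$
Each of $H$ and $\Psi$ can be written as $DJ$, where $J$ is a function of $H$ with
$$J^2\preceq|H|\Phi\preceq H^2+\nu^2D^2.$$
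Both remainder terms therefore lie between $\pm\eta P^T(H^2+\nu^2D^2)P$, and hence between $\pm2\eta S$. So $Q^2$ and $W^2$ lie between $(1\pm2\eta)S$. Taking square roots gives the first claim. The third follows from $P^T\Psi^2P\preceq S\preceq2W^2$. ∎

*Proof of Lemma 3.2.* We use the integration by parts behind Malliavin's criterion for densities (Nualart, 2006). By scaling, assume $\nu=\|g\|=1$. Put $A=P^THP$, $Q=\varphi(A)$ and $Y=PQ^{-1/2}$, so that $d=-YY^Tg$.

The map $P\mapsto Y$ has a smooth inverse $\mathcal P$. Under the gradient rule it is the identity. Under the Newton rule, $Y^THY=AQ^{-1}$, so $I-(Y^THY)^2=Q^{-2}$ and
$$P=\mathcal P(Y):=Y\big(I-(Y^THY)^2\big)^{-1/4}.$$
Let $s=Y^Tg$. Where $s\neq0$, define
$$\dot Y=-\Big(v-\frac{v^Tg}{2\|s\|^2}\,Ys\Big)\frac{s^T}{\|s\|^2},\qquad X(P)=\mathcal P'(Y)[\dot Y].$$
Direct multiplication gives $-(\dot YY^T+Y\dot Y^T)g=v$. Thus the derivative of $d$ along the vector field $X$ is identically $v$.

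Choose a smooth cutoff $0\le\chi\le1$ with $\|\nabla\chi\|\le C\Omega$. Let it equal $1$ where $\|P\|_F\le\Omega$ and $\|P^Tg\|\ge1/\Omega$. Let it vanish where $\|P\|_F\ge2\Omega$ or $\|P^Tg\|\le1/(2\Omega)$. By Markov's inequality and (5), $\Pr(\chi\ne1)\le3/\Omega$.

On the support of $\chi$ we have $I\preceq Q\preceq5\Omega^3I$. Hence $\|Y\|$, $1/\|s\|$ and $\|(I-(Y^THY)^2)^{-1}\|$ are at most $\Omega^C$. The maps above consist of a fixed number of sums, products, divisions by $\|s\|^2$ and applications of $M\mapsto M^{-1/4}$. The formula $M^{-1/4}=c\int_0^\infty t^{-1/4}(M+tI)^{-1}dt$ bounds the $j$th derivative of the last map by $C\|M^{-1}\|^{j+1/4}$, for $j\le2$. Therefore $\chi X$ and its first derivative have norm at most $\Omega^C\|v\|$.

For smooth $\phi:\mathbb R^n\to[0,1]$, Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E[\chi\,\phi(d+tv)]=\mathbb E\Big[\phi(d+tv)\big(N\langle P,\chi X\rangle-\operatorname{div}(\chi X)\big)\Big].$$
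Since $nN\le\Omega^2$, the right side is at most $\Omega^{c_0}\|v\|$ in absolute value. Integrate over $t\in[0,1]$, remove the cutoff, and take the supremum over $\phi$. ∎

From here on we use the normalization and the constants of Appendix A.

**Lemma B.1.** *Let $P$ be regular for $\bar x$ and a list containing $v=\Phi^{-1}h$ and $v'=\Phi^{-1}h'$. Put $a=\|h\|_{\Phi^{-1}}$, $a'=\|h'\|_{\Phi^{-1}}$ and $U=PW^{-1}P^T-\Phi^{-1}$. Then*

- *(a) $|h'^TUh-\nu v'^TEv|\le2\eta^2aa'$;*
- *(b) $\|P^Th\|_{W^{-1}}\le C\sqrt\iota\,a$;*
- *(c) $\|Uh\|_{|H|}\le2\eta a$;*
- *(d) $\|h-\Psi PW^{-1}P^Th\|\le2\sqrt\nu\,a$.*

*Proof.* Let $\Theta=(\Psi\Phi^{-1})^{1/2}$. It commutes with $D$ and $\Theta\preceq D$, so $\|\Theta E\Theta\|\le\eta$. We have $PW=(I+E\Theta^2)\Phi P$ and $I-\Theta^2=\nu\Phi^{-1}$. The Woodbury identity then gives
$$U=\nu\Phi^{-1}(E-Z)\Phi^{-1},\qquad Z=E\Theta(I+\Theta E\Theta)^{-1}\Theta E.$$
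Note that $\sqrt\nu\|v\|\le a$ and $\sqrt\nu\|v'\|\le a'$. Regularity gives
$$|v'^TZv|\le2\eta^2\|v\|\|v'\|,\qquad\|D(E-Z)v\|\le2\eta\|v\|.$$
The first bound is (a). Taking $h'=h$ and using $v^TEv\le\|P^Tv\|^2$ gives (b). The second bound gives (c), because $\nu|H|^{1/2}\Phi^{-1}=\nu\Phi^{-1/2}D$. It also gives (d), because the vector in (d) equals $\nu v-\nu\Theta^2(E-Z)v$. ∎

**Lemma B.2.** *Consider one step from a point $x$, with $P^TBP\preceq\nu I$ and $P^T\nabla^2f(x)P\preceq\frac54Q$. Then $\|Py\|_B\le\lambda$. Moreover, either $t=1$, or $t\lambda>3/8$ and the objective decreases by more than $1/32$.*

By Lemma 3.1, the hypotheses hold if $P$ is regular for $x$.

*Proof.* The first claim follows from $Q\succeq\nu I$. Taylor's formula then gives
$$f(x+tPy)\le f(x)-t\lambda^2+\tfrac58t^2\lambda^2+\tfrac16t^3\lambda^3.$$
So every trial step $t\le1$ with $t\lambda\le3/4$ is accepted. If the accepted step has $t<1$, then $2t\lambda>3/4$, and the decrease is at least $(t\lambda)^2/4>1/32$. ∎

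**Lemma B.3.** *Consider one step from $\bar x$, with gradient $g$ and Hessian $H$. Let $P$ be regular for $\bar x$ and $v=\Phi^{-1}g$. Put $a=\|g\|_{\Phi^{-1}}$ and $a_*=1/(\iota\sqrt\nu)$.*

- *(a) If $a>a_*$ and $\|P^Tv\|\ge\|v\|/2$, the objective decreases by at least $a_*^2/32$.*
- *(b) If $a\le a_*$ and $H\succeq-I$, the next gradient has norm at most $1$.*

*Proof.* (a) By Lemma B.1(a),
$$\|P^Tg\|_{W^{-1}}^2\ge a^2-\tfrac34\nu\|v\|^2-2\eta^2a^2\ge a^2/5.$$
Lemma 3.1 gives $\lambda^2\ge a^2/8$, and Lemma B.2 gives the decrease.

(b) Lemmas 3.1 and B.1(b) give $\lambda\le C\sqrt\iota\,a\le C/\sqrt{\iota\nu}$, so $t=1$. Checking each eigenvalue $s\ge-1$ shows that $|H-\Psi|\preceq4\nu D^2$. Hence
$$\|(H-\Psi)P\|\le8\nu,\qquad\|P^T(H-\Psi)P\|\le8\nu.$$
Thus $A=P^THP$ satisfies $A\succeq-8\nu I$ and $\|A-W\|\le9\nu$. Under the Newton rule it follows that $\|Q-A\|\le17\nu$, so $\|Q-W\|\le26\nu$. Under the gradient rule $Q=W$. Now
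$$g+HPy=(g-\Psi PW^{-1}P^Tg)+\Psi PW^{-1}(W-Q)y+(H-\Psi)Py.$$
By Lemmas B.1(d) and 3.1, this has norm at most $2\sqrt\nu\,a+C\nu\|y\|\le C/\sqrt\iota$. By (3), the next gradient differs from it by at most $\lambda^2/2$. ∎

**Lemma B.4.** *Let $d$ be the coarse direction at a point $\bar x$ with gradient $g\neq0$. Let $u$ be a unit vector, $t>0$, and $0<s\le t\|g\|\Omega^{-c_0-3}$. Suppose that a Borel function $\pi:\mathbb R^n\to[0,1]$ satisfies $\sum_{j=0}^{\Omega-1}\pi(x+jsu)\le2$ for all $x$. Then $\mathbb E\,\pi(\bar x+td)\le6/\Omega$.*

*Proof.* By Lemma 3.2, $\mathbb E\,\pi(\bar x+td)\le\mathbb E\,\pi(\bar x+td+jsu)+4/\Omega$ for each $j<\Omega$. Average over $j$. ∎

## C Escape from Negative Curvature

Fix $\bar x$ with $f(\bar x)\le f(x_0)$, and use (1) with $H=\nabla^2f(\bar x)$. In the next two lemmas, $\lambda_{\min}(H)=-\Gamma\le-1/2$, with unit eigenvector $u$. Put
$$M=\Phi^{-1}H,\qquad\mu=\Gamma/\varphi(\Gamma),\qquad T=\lceil\iota/\mu\rceil.$$
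The eigenvalues of $M$ lie in $[-\mu,1]$, and $0<\mu\le1$. Moreover,
$$T\le\iota(1+\nu/\Gamma)+1\le4\iota\nu,\qquad T\mu\le2\iota,\qquad(1+\mu)^T\ge2^\iota.$$

Let $\mathcal B=\{x:\|x-\bar x\|_B^2\le4\theta\}$. We run the method from different points with the same operators $P_0,\dots,P_{T-1}$. Let $\mathcal S_x$ be the event that the run from $x$ decreases $f$ by at most $\theta$ in $T$ steps.

**Lemma C.1.** *If $x$ and $x'=x+su$ belong to $\mathcal B$ and $s\ge2^{-3\iota/4}$, then $\Pr(\mathcal S_x\cap\mathcal S_{x'})\le e^{-\iota/2}$.*

*Proof.* In this proof $x_k$ and $x_k'$ denote the two runs. We show that if both stagnate, their difference still grows like $(1+\mu)^k$. Define
$$w_k=\frac{x_k'-x_k}{s\sqrt\Gamma(1+\mu)^k},\qquad q_k=w_k-w_0,\qquad \bar H_k=\int_0^1\nabla^2f\big(x_k+t(x_k'-x_k)\big)\,dt,$$
$$V_k=\|q_k\|_{|H|}^2,\qquad G_k=q_k^T|H|(M+\mu I)q_k\ge0,\qquad m_k^2=G_k+\mu,$$
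$$h_k=Hw_k,\qquad h_k'=(1+\mu)^{-2}|H|(I-M)q_k.$$
All of these are determined before $P_k$ is drawn.

We have $\|Hq_k\|_{\Phi^{-1}}^2\le G_k+\mu V_k$ and $\|Hw_0\|^2_{\Phi^{-1}}=\mu$. Consequently, whenever $V_k\le1/4$,
$$m_k^2\le2,\qquad\|h_k\|_{\Phi^{-1}}\le2m_k,\qquad\|h_k'\|_{\Phi^{-1}}\le m_k,\qquad\sqrt\nu\,\|\Phi^{-1}h_k'\|\le\|D\|\sqrt{V_k}\le\tfrac12\sqrt{n_\nu}.\tag{7}$$

*Step 1: the exceptional events.* We require each $P_k$ to be regular for $\bar x$ and the six vectors
$$B(x_k-\bar x),\quad B(x_k'-\bar x),\quad Bw_k,\quad(\bar H_k-H)w_k,\quad\Phi^{-1}h_k,\quad\Phi^{-1}h_k'.$$
Let $X_k=\nu\,h_k'^T\Phi^{-1}E_k\Phi^{-1}h_k$ if $V_k\le1/4$, and $X_k=0$ otherwise. By (2), (6) and (7), the conditional expectation of $\exp(-X_k/\eta-m_k^2)$ is at most $1$. The maximal inequality for non-negative supermartingales shows that, with probability at least $1-e^{-\iota}$,
$$-\sum_{j\le k}X_j\le\eta\Big(\iota+\sum_{j\le k}m_j^2\Big)\qquad\text{for all }k<T.\tag{8}$$
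These requirements fail with probability at most $CTe^{-\iota}\le e^{-\iota/2}$. Assume that they hold and that $\mathcal S_x\cap\mathcal S_{x'}$ occurs. We derive a contradiction.

*Step 2: localization.* Let $b_k$ be any of the sequences $x_k-\bar x$, $x_k'-\bar x$ and $w_k$. For every $z$, regularity gives
$$\|b_k+P_kz\|_B^2\le\|b_k\|_B^2+C\sqrt\iota\,\|b_k\|_B\|z\|+\nu\|z\|^2\le\Big(1+\frac1T\Big)\|b_k\|_B^2+C\iota^2\nu\|z\|^2.$$
So if $\|b_{j+1}\|_B\le\|b_j+P_jz_j\|_B$ for all $j<k\le T$, then
$$\|b_k\|_B^2\le3\|b_0\|_B^2+C\iota^2\sum_{j<k}\nu\|z_j\|^2.\tag{9}$$

The Armijo rule gives $\sum_k\nu\|t_ky_k\|^2\le\sum_kt_k\lambda_k^2\le4\theta$ for each run. By (9), both runs stay within $B$-distance $r=C\iota\sqrt\theta\le\eta$ of $\bar x$. Their reduced Hessians are therefore within $r\nu$ of $P_k^THP_k$.

By (4) and Lemma 3.1, $Q_k$ and $Q_k'$ lie between $(1\pm C\eta)W_k$. Both reduced Hessians are at most $(1+2\eta)W_k$. Lemma B.2 now shows that all steps of both runs are unit steps.

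*Step 3: the difference of the runs.* Put $\ell=x_k'-x_k$. Subtracting the equations for $y_k$ and $y_k'$ gives
$$Q_k'(y_k'-y_k)=-P_k^TH\ell-P_k^T(\bar H_k-H)\ell-(Q_k'-Q_k)y_k.$$
By (3) and regularity, the second term has $W_k^{-1}$-norm at most $Cr\sqrt{\iota/\nu}\,\|\ell\|_B$. By (4), $Q_k'-Q_k$ lies between $\pm\|\ell\|_BQ_k$, so the third term has $W_k^{-1}$-norm at most $C\lambda_k\|\ell\|_B$.

In the first term we replace $Q_k'^{-1}$ by $W_k^{-1}$ and bound the error with Lemma B.1(b). After normalizing, whenever $V_k\le1/4$,
$$(1+\mu)w_{k+1}=w_k+P_kz_k,\qquad z_k=-W_k^{-1}P_k^Th_k+e_k,\tag{10}$$
$$\|e_k\|_{W_k}\le C\big(\sqrt\iota\,\eta m_k+\beta_k\|w_k\|_B\big),\qquad\beta_k=r\sqrt{\iota/\nu}+\lambda_k.\tag{11}$$
Since $T\le4\iota\nu$ and $\sum_k\lambda_k^2\le4\theta$,
$$\sum_{k<T}\beta_k^2\le C\iota^4\theta=C\iota^{-9}.\tag{12}$$

*Step 4: the energy estimate.* We prove by induction that, for $k\le T$,
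$$V_k\le1/4\qquad\text{and}\qquad\|w_k\|_B^2\le\iota^5.\tag{13}$$
This holds for $k=0$, since $q_0=0$ and $\|w_0\|^2=1/\Gamma\le2$.

Suppose that (13) holds up to some $k<T$, and let $j\le k$. Since $(I-M)w_0=(1+\mu)w_0$, equation (10) becomes
$$(1+\mu)q_{j+1}=(I-M)q_j+\xi_j,\qquad\xi_j=-U_jh_j+P_je_j,$$
with $U_j$ as in Lemma B.1. Every eigenvalue $\kappa$ of $M$ satisfies
$$\Big(\frac{1-\kappa}{1+\mu}\Big)^2\le\frac{1-\kappa}{1+\mu}\le1-\frac{\kappa+\mu}2.$$
Therefore
$$V_{j+1}\le V_j-\tfrac12G_j+2h_j'^T\xi_j+\|\xi_j\|_{|H|}^2.$$
Lemmas B.1 and 3.1, together with (7), give
$$h_j'^T\xi_j\le-X_j+4\eta^2m_j^2+C\sqrt\iota\,m_j\|e_j\|_{W_j},\qquad\|\xi_j\|_{|H|}\le4\eta m_j+2\|e_j\|_{W_j}.$$
Insert (11) and use $2\sqrt\iota\,m_j\beta_j\|w_j\|_B\le\iota\eta m_j^2+\eta^{-1}\beta_j^2\|w_j\|_B^2$. This yields
$$V_{j+1}\le V_j-\tfrac12G_j-2X_j+C\iota\eta m_j^2+C\eta^{-1}\iota^5\beta_j^2.$$
Now sum over $j\le k$, using (8), (12) and $\sum_{j\le k}m_j^2\le\sum_{j\le k}G_j+2\iota$. Since $C\iota\eta\le1/4$,
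$$V_{k+1}+\frac14\sum_{j\le k}G_j\le C\iota^2\eta+C\eta^{-1}\iota^{-4}\le\frac C\iota\le\frac14.$$
This proves the first half of (13), and shows that $\sum_{j\le k}m_j^2\le3\iota$.

By (10), (11) and Lemma B.1(b),
$$\nu\|z_j\|^2\le\|z_j\|_{W_j}^2\le C(\iota m_j^2+\iota^5\beta_j^2).$$
Hence (9) gives $\|w_{k+1}\|_B^2\le C\iota^4\le\iota^5$. The induction is complete.

*Step 5: the contradiction.* From $V_T\le1/4$ we get $\sqrt\Gamma\,u^Tw_T\ge1/2$, so $\|x_T'-x_T\|\ge s2^{\iota-1}$. On the other hand, each run has Euclidean length at most
$$\Lambda\sum_k\|y_k\|\le\Lambda\sqrt{4T\theta/\nu}\le\Lambda.$$
Thus $s2^{\iota-1}\le s+2\Lambda$. This is impossible for $s\ge2^{-3\iota/4}$. ∎

**Lemma C.2.** *If also $\|\nabla f(\bar x)\|\ge2^{-\iota/2}$, then with probability at least $1-7/\Omega$ the run from $\bar x$ decreases $f$ by more than $\theta$ in $T+1$ steps.*

*Proof.* Put $\pi(x)=\Pr(\mathcal S_x)$ on $\mathcal B$, and $\pi=0$ elsewhere. Let $s=2^{-3\iota/4}$. Lemma C.1 and Bonferroni's inequality give, for every $x$,
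$$\sum_{j<\Omega}\pi(x+jsu)\le1+\Omega^2e^{-\iota/2}\le2.$$
Suppose that the first operator is regular and that the first step decreases $f$ by at most $\theta$. By Lemma B.2, it is a unit step and it ends in $\mathcal B$. The failure probability is therefore at most $Ce^{-\iota}+\mathbb E\,\pi(\bar x+d)$. By Lemma B.4 this is at most $7/\Omega$. ∎

It remains to exclude a jump almost exactly onto a saddle, as in Proposition 3.1(i). Let
$$\mathcal Z=\{x:\|\nabla f(x)\|<2^{-\iota/2},\ \lambda_{\min}(\nabla^2f(x))\le-1/2\}.$$

**Lemma C.3.** *Let $\bar x$ be any point with $f(\bar x)\le f(x_0)$ and $\|\nabla f(\bar x)\|\ge2^{-\iota/4}$. The next iterate lies in $\mathcal Z$ with probability at most $\Lambda^2/\Omega$.*

*Proof.* Let $u_1,\dots,u_n$ be the coordinate vectors. The set $\mathcal Z$ is covered by the sets
$$\mathcal Z_i=\{x:\|\nabla f(x)\|<2^{-\iota/2},\ \|\nabla^2f(x)u_i\|\ge1/(2\sqrt n)\}.$$
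If $x$ and $x+\sigma u_i$ both lie in $\mathcal Z_i$, with $\sigma>0$, then (3) gives
$$\frac\sigma{2\sqrt n}-\frac{\sigma^2}2\le2^{1-\iota/2}.$$
With $s=2^{-3\iota/8}$, this fails for every $\sigma\in[s,\Omega s]$. So Lemma B.4 applies to the indicator of $\mathcal Z_i$, for every fixed step size $t\ge1/(32\Lambda)$.

If $P$ is regular, Lemma B.2 and $t\lambda^2\le4\Delta$ show that the accepted step satisfies $t=1$ or $t=(t\lambda)^2/(t\lambda^2)\ge1/(32\Lambda)$. A union bound over $i$ and the at most $\log_2(64\Lambda)$ possible step sizes completes the proof. ∎

## D Proofs of the Main Results

*Proof of Theorem 3.1.* At each $k\le K$ we condition on the past. We require $P_k$ to be regular for $x_k$ and $\varphi(H_k)^{-1}g_k$. We also exclude the failure events of Lemmas C.2 and C.3 whenever their hypotheses hold at $x_k$. The total probability excluded is at most
$$(K+1)\Big(Ce^{-\iota}+\frac{7+\Lambda^2}\Omega\Big)\le\frac\delta2.$$

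(i) Call a step *short* if it starts at a point with gradient norm below $2^{-\iota/4}$. A short step has length at most $\Lambda^22^{-\iota/4}$, and it decreases $f$ by at most $\Lambda^52^{-\iota/2}$. So $K$ short steps change the Hessian by at most $1/4$ and the objective by at most $\theta/2$.

Suppose that $\lambda_{\min}(H_k)=-\Gamma<-1$. Let $j\le k$ be the last index with $\|g_j\|\ge2^{-\iota/2}$. It exists because $\|g_0\|\ge1/\Lambda$.

If $j<k$, the steps between $x_{j+1}$ and $x_k$ are short, so $x_{j+1}\in\mathcal Z$. By Lemma C.3, the step from $x_j$ is then short as well. In all cases,
$$\lambda_{\min}(H_j)\le-\tfrac34\Gamma,\qquad f(x_j)\le f(x_k)+\theta/2.$$
Now apply Lemma C.2 at $x_j$. The objective falls below $f(x_k)-\theta/2$ within
$$\iota\Big(1+\frac{4\nu}{3\Gamma}\Big)+2\le2\iota\Big(1+\frac\nu\Gamma\Big)$$
iterations. Undoing the normalization gives (i).

(ii) Let $T_*=\lfloor4\iota\nu\rfloor$. By (i), every $k\le K$ with $\lambda_{\min}(H_k)<-1$ satisfies $f(x_k)-f(x_{k+T_*})\ge\theta/2$. These differences sum to at most $T_*\Delta$. Hence there are at most $8\iota^{14}\nu\Delta$ such indices.

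Next consider the indices $k\le K$ with $\|g_k\|_{\varphi(H_k)^{-1}}>a_*$. By (5), the second hypothesis of Lemma B.3(a) holds at each of them with conditional probability at least $1/6$. It can hold at most $32\iota^2\nu\Delta$ times, because the total decrease is at most $\Delta$. By Chernoff's bound, the number of these indices is at most $C(\iota^2\nu\Delta+\iota)$, except with probability $e^{-\iota}\le\delta/2$.

If $k$ is in neither of these two sets, Lemma B.3(b) gives $\|g_{k+1}\|\le1$. The number of iterates that are not second-order stationary is therefore at most
$$1+16\iota^{14}\nu\Delta+C(\iota^2\nu\Delta+\iota)\le\iota^{15}(1+\nu\Delta).$$
In the original scaling, $\nu\Delta$ becomes $\nu\Delta/\epsilon^2$. ∎

*Proof of Corollaries 3.1 and 3.2.* Take $K=\lceil2\iota^{15}(1+\nu\Delta/\epsilon^2)\rceil$.

In Corollary 3.1, $n_\nu\le p+\tau/\nu\le N/\iota^9$, so (2) holds. Here we take $\tau\le nL$, since $nL$ is always a valid bound.

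In Corollary 3.2, use the gradient rule with $N=1$ and $\nu=\iota^9nL$. Then (2) holds because $\gamma\le L$. The line search accepts the unit step whenever $L\|\zeta_k\|^2\le\nu$. This holds for all $k\le K$ with probability at least $1-\delta$, and the iteration then coincides with Algorithm 1.

In both cases $\Lambda\le(\iota\Lambda_0)^C$, so $\iota\ge C_0\log\Lambda$ if $C_1$ is large enough. Theorem 3.1(ii) gives the result. ∎

*Proof of Proposition 3.1.* (i) Let $c^T$ be the first row of $P$. The reduced Hessian is $cc^T$ and the reduced gradient is $x_0^{(1)}c$. If $\|c\|^2\ge\nu$, the hard floor leaves the eigenvalue $\|c\|^2$ unchanged. The first coordinate of the coarse direction is then $-x_0^{(1)}$. The unit step satisfies the Armijo condition and lands on $x^{(1)}=0$. The probability bound is (5).

(ii) The reduced Hessians are diagonal, and the first partial derivative vanishes on the hyperplane $x^{(1)}=0$. The iterates therefore never leave that hyperplane. ∎
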